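# Lower Bounds and Critical Dimensions of Regular Multi-Step Splitting Iterations for Computing PageRank on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general multi-step matrix splitting (GMMS) method of Tian, Li and Liu depends on a splitting and on several parameters. We bound what these choices can achieve. Our bounds concern *regular walk programs*, a class containing all multi-step and inner-outer schemes built from Gauss–Seidel or incomplete LU splittings without over-relaxation. Preprocessing is not charged. For every undirected graph, we bound the work needed to halve the error from below in terms of the triangle diagram of the random walk. Let $\alpha$ be the damping factor and $T=1/(1-\alpha)$. On $d$-dimensional graphs with $n$ pages, such as large tori, the least work is $nT^{a+o(1)}$, where $a=0$ for $2\le d\le4$, $a=d/2-2$ for $4<d<6$, and $a=1$ for $d\ge6$. Thus, from dimension six on, the power method has the best exponent in the class. We also determine, up to subpolynomial factors, the least work on regular expanders when $T$ is polynomial in $n$, and the trade-off between work and fill for $4<d<6$.

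**Keywords.** PageRank, Matrix splitting, Inner-outer iteration, Lower bound, Random walk

## 1. Introduction

Consider a graph with $n$ pages and $m$ links. A surfer at page $i$ moves to page $j$ with probability $p(i,j)$, and $P_{ji}=p(i,j)$ defines a column-stochastic matrix. For a damping factor $\alpha$ and a probability vector $v$, the PageRank vector [1] solves
$$Ax=b,\qquad A=I-\alpha P,\quad b=(1-\alpha)v. \tag{1.1}$$
We put $T=1/(1-\alpha)$ and assume $T\ge3$. The vector of ones is $e$, and $p_u(i,j)$ is the $u$-step transition probability. The power method halves the error of any initial vector in $O(mT)$ operations, so it is slow when $\alpha$ is near 1.

Many splitting methods have been designed to reduce this cost. Gleich et al. [2] introduced an inner-outer iteration. Gu et al. [3] and Wen et al. [4] preceded each outer step by one or several power steps. General regular splittings were brought into the scheme in [5], and Tian, Li and Liu [6] combined these ideas in the GMMS method. They proved comparison theorems for the convergence factor of one cycle and left the optimal parameters open. A more accurate splitting and a longer cycle both cost more, so the underlying question is how much *work* the best choice can save on a given graph.

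The lower bounds we know of do not answer this question. Those for Gaussian elimination [7] and for monotone arithmetic circuits [8] concern exact computation. Bounds on the number of matrix-vector products [9] do not cover methods that factor parts of the matrix. The closest model is Eppstein's [10], who bounded the length of non-adaptive sequences of edge relaxations for shortest paths on complete and specially constructed graphs. In our problem the graph is arbitrary, and one entry of a triangular factor may stand for walks of any length.

We answer the question within the class of regular walk programs, defined in Section 3. Let $P$ be reversible, as it is for an undirected graph. Let $\Delta$ be the ratio of the largest to the smallest stationary probability, and put
$$\nabla_t=\max_{i,j}\sum_{u=1}^{t}u^2p_u(i,j).$$
This is a truncated random walk version of the triangle diagram of percolation theory [11]. Our main theorem implies that every regular walk program that halves the error has work
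$$W\ \ge\ \frac{n\,t}{\Delta\,\Phi\,\nabla_t}\qquad(3\le t\le T/3). \tag{1.2}$$
The explicit factor $\Phi$ is $T^{o(1)}$ when $\Delta$ is bounded and balls grow polynomially. It is $n^{o(1)}$ when $\Delta$ and $T$ are polynomial in $n$.

Matching constructions give the following values of the least work, with preprocessing not counted. Dimension is meant in the sense of Definition 5.1.

| Graph | Least work | Attained by |
|---|---|---|
| dimension $2\le d\le4$ | $nT^{o(1)}$ | incomplete LU |
| dimension $4<d<6$ | $nT^{d/2-2+o(1)}$ | incomplete LU |
| dimension $d\ge6$ | $nT^{1+o(1)}$ | power method |
| regular expander, $T\le n^{O(1)}$ | $\min\{mT,(mn)^{2/3}\}\,n^{o(1)}$ | power or two-stage method |

The restriction on the methods is essential, since almost-linear time solvers exist outside the class [12, 13]. Over-relaxation, aggregation and Krylov acceleration are not covered, although Section 6 gives a consequence for preconditioning. All our results are asymptotic.

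Section 2 recalls the GMMS method, and Section 3 embeds it in the class of regular walk programs. The lower bound is proved in Section 4 and compared with explicit methods in Section 5. Sections 6 and 7 treat preconditioning and the parameters, and Section 8 concludes.

## 2. The GMMS iteration method

**Definition 2.1.** A splitting $A=M-N$ is *factored* if $N\ge0$ and, after a renumbering of the pages,
$$M=(D-L)D^{-1}(D-U),$$
where $D$ is a positive diagonal matrix and $L,U\ge0$ are strictly lower and upper triangular. Its *size* is $|M|=m+\operatorname{nnz}(L)+\operatorname{nnz}(U)$.

Since $M^{-1}\ge0$, such a splitting is regular [14]. Examples are the power, Jacobi, Gauss–Seidel and symmetric Gauss–Seidel splittings, and the AOR splitting with $0\le\gamma\le\omega\le1$, $\omega\ne0$. So is every incomplete LU factorization in the sense of [15], whatever the ordering and the pattern.

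One step of the splitting is
$$\mathcal S(x)=x+M^{-1}(b-Ax). \tag{2.1}$$
In this notation, one cycle of Algorithm 3 in [6] reads as follows.

**The GMMS iteration method:**
$$y_0=\mathcal S^{q}(x_k),\qquad y_{l+1}=\mathcal S\big(\psi y_l+(1-\psi)y_0\big)\quad(0\le l<q'),\qquad x_{k+1}=y_{q'}, \tag{2.2}$$
where $0<\psi<1$. The methods of [2–4] arise for $M=I$.

## 3. Regular walk programs

We regard an iteration as a way of summing walks. This viewpoint is used for Gaussian graphical models in [16].

### 3.1. The class of methods

A *walk* is a sequence $\gamma=(i_0,\dots,i_u)$, $u\ge0$, with positive weight $\operatorname{wt}(\gamma)=\alpha^u\prod_kp(i_{k-1},i_k)$. A *series* is a real function $f$ on walks with $\sum_\gamma|f(\gamma)|\operatorname{wt}(\gamma)<\infty$. Its restriction to walks from $i$ to $j$ is $f_{ji}$, and its matrix is given by
$$[f]_{ji}=\sum_{\gamma:\,i\to j}f(\gamma)\operatorname{wt}(\gamma).$$
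Define $(fg)(\gamma)=\sum f(\gamma'')g(\gamma')$, summed over all ways of cutting $\gamma$ at one of its positions into an initial part $\gamma'$ and a final part $\gamma''$. Then $[fg]=[f][g]$. Let $\mathbf 1$ and $Z$ be the indicators of the walks of length 0 and 1, so that $[\mathbf 1-Z]=A$.

**Definition 3.1.** A *walk program* is a straight-line program in which every variable belongs to a page. Page $i$ starts with $b_i$, $x^0_i$ and $0$. An instruction with *pair* $(i,j)$ creates at page $j$ the variable
$$y+[f]_{ji}\,y',$$
where $y$ belongs to $j$, $y'$ belongs to $i$, and $f=f_{ji}$ is a series. At the end, one variable $x_i$ of each page is returned. The *work* $W$ is the number of instructions. The *fill* $S$ is the number of distinct pairs.

Carrying out the instructions on series gives $x=[C]b+[R]x^0$ for two series $C,R$. The program is *regular* if
$$C(\mathbf 1-Z)+R=\mathbf 1\qquad\text{and}\qquad R(\gamma)\ge0\ \text{ for every walk }\gamma. \tag{3.1}$$

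The first condition gives $x-x^*=[R](x^0-x^*)$, where $x^*=A^{-1}b$. We say that the program *halves the error* if $\|[R]\|_1\le1/2$. Subtractions are allowed. The instructions may depend on $P$ and $\alpha$ in any way, and finding them costs nothing.

**Theorem 3.1.** For a factored splitting, the step (2.1) is a regular walk program with work $O(|M|)$. Compositions and convex combinations of regular walk programs are regular. In particular, any number of GMMS cycles with factored splittings is a regular walk program, even if the splittings and parameters change from step to step.

**Proof.** Put $F=\alpha P+LD^{-1}U$. The identity $M-A=N$ says that
$$F_{ij}=L_{ij}+U_{ij}+N_{ij}\quad(i\ne j),\qquad D_{kk}=1+N_{kk}-F_{kk}.$$
We lift these numbers to series by induction on $k=\min(i,j)$. Set
$$\hat F_{ij}=Z_{ij}+\sum_{l<k}\hat L_{il}\hat D_{ll}^{-1}\hat U_{lj}.$$
This series is nonnegative and has value $F_{ij}$. For $i\ne j$, divide it into $\hat L_{ij},\hat U_{ij},\hat N_{ij}$ in the proportions $L_{ij}:U_{ij}:N_{ij}$; all three are zero if $F_{ij}=0$. Put $\hat N_{kk}=N_{kk}\mathbf 1_{kk}$ and $\hat D_{kk}=(1+N_{kk})\mathbf 1_{kk}-\hat F_{kk}$. As $D_{kk}>0$, the series
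$$\hat D_{kk}^{-1}=\sum_{r\ge0}(1+N_{kk})^{-r-1}\hat F_{kk}^{\,r}$$
converges and is nonnegative.

Now $\hat M=(\hat D-\hat L)\hat D^{-1}(\hat D-\hat U)$ equals $\mathbf 1-Z+\hat N$, and
$$\hat M^{-1}=\sum_{r<n}(\hat D^{-1}\hat U)^r\sum_{r<n}(\hat D^{-1}\hat L)^r\,\hat D^{-1}\ge0.$$
The residual and the two triangular substitutions take $O(|M|)$ instructions. They give $C=\hat M^{-1}$ and $R=\hat M^{-1}\hat N\ge0$.

Condition (3.1) is preserved by convex combinations. It is also preserved by composition, which turns $(C,R)$ followed by $(C',R')$ into $(C'+R'C,\,R'R)$. □

### 3.2. Covering a random walk

From now on $P$ is reversible: $\pi_ip(i,j)=\pi_jp(j,i)$ for a positive probability vector $\pi$. Put $\Delta=\max\pi_i/\min\pi_i$, so that $\pi_i\le\Delta/n$. Let $X_0,X_1,\dots$ be the stationary random walk, and let $\mathcal F_u$ be generated by $X_0,\dots,X_u$.

Let $(y_w,z_w)$ be the pair of instruction $w\in\{1,\dots,W\}$. A *chain* consists of times $u_0<\dots<u_l$ and indices $w_1<\dots<w_l$, with $l\ge1$, such that
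$$(X_{u_{k-1}},X_{u_k})=(y_{w_k},z_{w_k})\qquad(1\le k\le l).$$
Its *steps* have lengths $u_k-u_{k-1}$.

**Lemma 3.1.** For a regular walk program and $u\ge1$, a chain from time 0 to time $u$ exists with probability at least $1-\alpha^{-u}e^T[R]\pi$.

**Proof.** By (3.1), $C\le\mathbf 1+CZ$. Hence $C\le1$ on walks of length 0, and deleting the first link of a walk cannot decrease $C$. So $C\le1$ everywhere, and $c_u=\mathbb E\,C(X_0,\dots,X_u)$ is nonincreasing by stationarity. Since $A\pi=(1-\alpha)\pi$,
$$e^T[R]\pi=1-(1-\alpha)e^T[C]\pi=(1-\alpha)\sum_{l\ge0}\alpha^l(1-c_l)\ge\alpha^u(1-c_u).$$
By induction on the instructions, $C(X_0,\dots,X_u)\ne0$ only if a chain from 0 to $u$ exists; pieces of length 0 are discarded. The probability of a chain is therefore at least $c_u$. □

## 4. A lower bound for every undirected graph

### 4.1. Two lemmas on reversible walks

The first lemma bounds how often an increasing clock can pass a mark attached to the current state. For independent samples, the order $\sqrt B$ goes back to Samuels and Steele [17]. We use an energy estimate and De Giorgi's level-set argument.

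**Lemma 4.1.** Let $Q\ge0$ be a matrix on a set $\Omega$ of pages, with row sums at most 1 and $\pi_yQ(y,z)=\pi_zQ(z,y)$. Let $Y_0,\dots,Y_B\in\Omega$ be Markov with transition probabilities $Q$ with respect to a filtration. Let $\sigma_0\le\dots\le\sigma_B$ be adapted real variables. For each $y$, fix a set $\mathcal M_y$ of at most $k$ real numbers. Then
$$\sum_{j=1}^B\mathbb P\big(\mathcal M_{Y_j}\cap(\sigma_{j-1},\sigma_j]\neq\emptyset\big)\le8\sqrt{kB}\,\big(1+\log(\Delta|\Omega|)\big).$$

**Proof.** Let $\beta=B/(B+1)$. List the pairs $(y_r,\mu_r)$ with $\mu_r\in\mathcal M_{y_r}$ in nonincreasing order of $\mu_r$. For $\varepsilon\in\{0,1\}$, an *$\varepsilon$-move* at $y$ changes a function $f$ by
$$f(y)\leftarrow\max\{f(y),\ \varepsilon+\beta Qf(y)\}.$$
Let $V_0=0$. To obtain $V_r$ from $V_{r-1}$, make a 1-move at $y_r$, then make 0-moves cyclically through $\Omega$ and pass to the limit. The values increase and are bounded by $r$, so the limit exists, and
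$$V_r\ge V_{r-1},\qquad V_r\ge\beta QV_r,\qquad V_r(y_r)\ge1+\beta QV_{r-1}(y_r).$$
Let $V$ be the last of these functions.

Let $I_j$ indicate the $j$-th event in the statement, and let $\rho_j=\#\{r:\mu_r>\sigma_j\}$. If $I_j=1$, then $Y_j=y_r$ for some $r$ with $\rho_j<r\le\rho_{j-1}$. Hence in all cases
$$V_{\rho_{j-1}}(Y_j)\ge I_j+\beta\,QV_{\rho_j}(Y_j).$$
As $\rho_j$ is adapted, $\mathbb E\,QV_{\rho_j}(Y_j)=\mathbb E\,V_{\rho_j}(Y_{j+1})$ for $j<B$. Summation gives
$$\sum_{j=1}^B\beta^{j-1}\,\mathbb EI_j\le\max V. \tag{4.1}$$

To bound $V$, consider $\mathcal E(h)=\langle h,(I-\beta Q)h\rangle_\pi\ge\langle h,h\rangle_\pi/(B+1)$. Fix $\theta\ge0$ and follow $h=(f-\theta)_+$ through the construction. Suppose that an $\varepsilon$-move raises $h(y)$ by $\zeta>0$. Then $V(y)>\theta$, and $f\le h+\theta$ gives $h(y)+\zeta\le\varepsilon+\beta Qh(y)$. Since $Q$ is self-adjoint, $\mathcal E(h)$ increases by at most
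$$\pi_y\big(2\zeta(\varepsilon-\zeta)+\zeta^2\big)\le\varepsilon\pi_y.$$
Each page receives at most $k$ moves with $\varepsilon=1$. Therefore $\mathcal E((V-\theta)_+)\le k\,\pi\{V>\theta\}$, and so
$$\pi\big\{V>\theta+2\sqrt{k(B+1)}\big\}\le\tfrac14\,\pi\{V>\theta\}.$$
Every nonempty subset of $\Omega$ has measure at least $\pi(\Omega)/(\Delta|\Omega|)$. Iterating from $\theta=0$, we get $\max V\le2\sqrt{k(B+1)}\,(1+\log(\Delta|\Omega|))$. The claim follows from (4.1), $B+1\le2B$ and $\beta^{-B}<2.72$. □

The second lemma is a form of the entropy method for random walks; see [18].

**Lemma 4.2.** Let $a,q\ge1$ and $u\ge qa$ be integers. Suppose that every ball of radius $qa$ has at most $\nu$ pages. Then
$$\mathbb E\,\big\|\operatorname{Law}(X_{u-a}\mid\mathcal F_{u-qa},X_u)-p_a(X_u,\cdot)\big\|_{TV}\le\sqrt{\frac{\log\nu}{2q}}.$$

**Proof.** The conditional law depends only on $X_{u-qa}$ and $X_u$. By reversibility, $Y_l=X_{u-la}$ is a stationary Markov chain with transition probabilities $p_a$. Let $H_l$ be the conditional entropy of $Y_l$ given $Y_0$. The conditional mutual information $I(Y_1;Y_l\mid Y_0)$ equals $H_l-H_{l-1}$, and it is nonincreasing in $l$ by the data processing inequality. Hence $I(Y_1;Y_q\mid Y_0)\le H_q/q\le(\log\nu)/q$. Now apply the inequalities of Pinsker and Jensen. □

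### 4.2. The main theorem

Fix an integer $t\ge3$, and let $\nu$ be the largest number of pages in a ball of radius $t$. Put
$$\Lambda=\big\lceil100(1+\log(\Delta\nu t))\big\rceil,\qquad \Phi=\Lambda^{26}\exp\big(16\sqrt{\log t\,\log\Lambda}\big),\qquad g_s=\max_{y,z}\sum_{u=s}^tp_u(y,z).$$

**Theorem 4.1.** Let $P$ be reversible. Suppose that a regular walk program with work $W$ and fill $S$ satisfies $e^T[R]\pi\le\frac34\alpha^t$. Then there is an integer $s\in[1,t]$ such that both
$$W\ge\frac{n\,t}{\Delta\Phi\,s^2g_s}\qquad\text{and}\qquad S\ge\frac{n}{\Delta\Phi\,s\,g_s}. \tag{4.2}$$

The proof follows a chain into shorter and shorter time intervals. If the chain has no long step, shortening the interval $K$ times reduces the number of relevant instructions met by the walk almost $K^2$ times. One factor $K$ comes from the shorter walk. The other arises because only a short portion of the program is in use during that time. At some scale a long step must occur, and this gives (4.2).

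**Proof.** *Step 1: the intervals.* Put
$$k=\big\lceil\exp\sqrt{\log t\,\log\Lambda}\,\big\rceil,\qquad B=k\Lambda^4,\qquad K=6k\Lambda^7.$$
Let $r\ge0$ be the largest integer with $3K^r\le t$. Put $\ell_i=K^{r-i}$ for $0\le i\le r$, and $\ell_{r+1}=1$.

We choose nested intervals $J_i=[a_i,a_i+3\ell_i]$, starting with $a_0=0$. Given $a_i$ with $i<r$, write $\ell=\ell_{i+1}$ and
$$\tau_j=a_i+\tfrac32\ell_i+3j\Lambda^3\ell\qquad(0\le j\le B),$$
so that $\tau_B=a_i+2\ell_i$. Choose $j$ uniformly in $\{1,\dots,B\}$, independently of the walk and of earlier choices, and put $a_{i+1}=\tau_j-3\ell$.

A chain *spans* $J_i$ if it starts in $[a_i,a_i+\ell_i]$ and ends in $[a_i+2\ell_i,a_i+3\ell_i]$. For a set $E$ of instructions, define the *load*
$$\kappa_i(y,E)=\sum_{w\in E}\ \sum_{u=0}^{3\ell_i-1}p_u(y,y_w).$$
Put $\chi_0=3\Lambda\ell_0\Delta W/n$ and $\chi_{i+1}=\Lambda^2\chi_i/(Bk)$. We shall construct sets $E_i$, determined by $a_0,\dots,a_i$ and the walk up to time $a_i$, such that
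$$\kappa_i(X_{a_i},E_i)\le\chi_i. \tag{4.3}$$

Let $\mathcal A_i$ be the event that a chain with indices in $E_i$ spans $J_i$. Let $\mathcal B_i$ be the event that $(X_u,X_{u'})=(y_w,z_w)$ for some $w\in E_i$ and some $u,u'\in J_i$ with $u'-u\ge\ell_{i+1}$. The construction will give
$$\mathbb P(\mathcal A_0)\ge\frac14-\frac1\Lambda,\qquad \mathbb P(\mathcal A_{i+1})\ge\mathbb P(\mathcal A_i)-\mathbb P(\mathcal B_i)-\frac4\Lambda\quad(i<r). \tag{4.4}$$

Let $E_0$ be the set of all instructions if this satisfies (4.3), and let it be empty otherwise. The full set has expected load at most $\chi_0/\Lambda$. Markov's inequality and Lemma 3.1 with $u=3\ell_0\le t$ give the first part of (4.4).

*Step 2: the set $E_{i+1}$.* For an integer $\tau\in[\tau_0,\tau_B]$, consider the chains with indices in $E_i$ and steps of length at most $\ell$ that start in $[a_i,a_i+\ell_i]$ and end in $[\tau-\ell,\tau]$. Let $\sigma(\tau)$ be the least last index of such a chain, or $W+1$ if there is none.

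Given $a_0,\dots,a_i$, the variable $\sigma(\tau)$ is $\mathcal F_\tau$-measurable. It is also nondecreasing in $\tau$. Indeed, if a chain for $\tau'>\tau$ is cut at its last time not exceeding $\tau$, it ends in $[\tau-\ell,\tau]$. At least one step remains, because $\tau-\ell>a_i+\ell_i$. The same cutting shows that $\sigma(\tau_B)\le W$ on $\mathcal A_i\setminus\mathcal B_i$.

Define $E_{i+1}$ to be the longest initial segment of $E_i\cap(\sigma(a_{i+1}),\infty)$ that satisfies (4.3) at level $i+1$. It has the required measurability.

On $\mathcal A_i\setminus\mathcal B_i$, take a chain attaining $\sigma(\tau_j)$ and keep the steps that start at time $a_{i+1}$ or later. They form a chain spanning $J_{i+1}$. Cutting the original chain at time $a_{i+1}$ shows that their indices lie in
$$E'=E_i\cap\big(\sigma(a_{i+1}),\sigma(\tau_j)\big].$$
If $\kappa_{i+1}(X_{a_{i+1}},E')\le\chi_{i+1}$, then $E'\subseteq E_{i+1}$ and $\mathcal A_{i+1}$ holds. For (4.4) it therefore suffices to prove
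$$\mathbb P\big(\kappa_{i+1}(X_{a_{i+1}},E')>\chi_{i+1}\big)\le4/\Lambda. \tag{4.5}$$

*Step 3: proof of (4.5).* Put $Y_j=X_{\tau_j}$ and
$$\kappa'(y,E)=\sum_zp_{3\ell}(y,z)\,\kappa_{i+1}(z,E)=\sum_{w\in E}\ \sum_{u=3\ell}^{6\ell-1}p_u(y,y_w).$$
For each page $y$, mark the elements of $E_i$ at which the partial sums of $\kappa'(y,\cdot)$ first reach $1/k,2/k,\dots,1$ times their total. If the total is zero, mark nothing. This gives a set $\mathcal M_y$ of at most $k$ marks. Any run $E$ of consecutive unmarked elements of $E_i$ has $\kappa'(y,E)\le\kappa'(y,E_i)/k$.

Let $E''$ be the longest initial segment of $E_i\cap(\sigma(\tau_{j-1}),\infty)$ that avoids $\mathcal M_{Y_j}$. We exclude three events.

(a) *The interval $(\sigma(\tau_{j-1}),\sigma(\tau_j)]$ meets $\mathcal M_{Y_j}$.* Condition on $a_0,\dots,a_i$ and the walk up to time $a_i$. This fixes all the marks. Apply Lemma 4.1, with $\Omega$ the ball of radius $t$ about $X_0$ and $Q$ the restriction of $p_{3\Lambda^3\ell}$ to $\Omega$. As $j$ is uniform, the probability is at most $8\sqrt{k/B}\,(1+\log(\Delta\nu))\le1/\Lambda$.

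(b) *$\kappa'(Y_j,E_i)>\Lambda\chi_i/B$.* The $B$ time intervals $[\tau_j+3\ell,\tau_j+6\ell)$ are disjoint and lie in $[a_i,a_i+3\ell_i)$. Under the same conditioning, the Markov property and (4.3) show that the expectations of $\kappa'(Y_j,E_i)$, for $1\le j\le B$, sum to at most $\chi_i$. So the probability is at most $1/\Lambda$.

(c) *$\kappa_{i+1}(X_{a_{i+1}},E'')>\Lambda\,\kappa'(Y_j,E'')$.* Fix $a_0,\dots,a_{i+1}$, and condition on $\mathcal F_{\tau_{j-1}}$ and $Y_j$. This fixes $E''$. If $X_{a_{i+1}}$ had the law $p_{3\ell}(Y_j,\cdot)$, Markov's inequality would bound the probability by $1/\Lambda$. By Lemma 4.2 with $a=3\ell$ and $q=\Lambda^3$, the true law differs from this one by at most $1/\Lambda$ on average. So the probability is at most $2/\Lambda$.

Outside (a) we have $E'\subseteq E''$, since $\sigma(a_{i+1})\ge\sigma(\tau_{j-1})$. Outside all three events,
$$\kappa_{i+1}(X_{a_{i+1}},E')\le\Lambda\,\kappa'(Y_j,E'')\le\frac\Lambda k\,\kappa'(Y_j,E_i)\le\chi_{i+1}.$$
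This proves (4.5), and hence (4.4).

*Step 4: counting long steps.* Since $\ell_{r+1}=1$, we have $\mathcal A_r\subseteq\mathcal B_r$. Also $r+1\le\Lambda/100$. Thus (4.4) gives $\sum_{i=0}^r\mathbb P(\mathcal B_i)\ge1/8$, and $\mathbb P(\mathcal B_i)\ge1/\Lambda$ for some $i$. Put $s=\ell_{i+1}$, so that $\ell_i\le Ks$.

We bound $\mathbb P(\mathcal B_i)$ in two ways. Conditioning on the past at time $a_i$ and summing over $w\in E_i$, $u$ and $u'$ gives the bound $\chi_ig_s$, by (4.3). Summing over all $S$ distinct pairs and using stationarity gives the bound $3\ell_i(\Delta S/n)g_s$. Hence
$$\Lambda\chi_ig_s\ge1,\qquad 3\Lambda K\Delta S\,s\,g_s\ge n. \tag{4.6}$$

Now $\chi_{i+1}/\chi_i=36\Lambda^{12}/K^2\le\Lambda^{13}/K^2$ and $\ell_0>t/(3K)$. Therefore
$$\chi_i\le\chi_0\Lambda^{13r}\Big(\frac{\ell_i}{\ell_0}\Big)^2\le9\Lambda^{13r+1}K^3\,\frac{\Delta Ws^2}{n\,t}.$$
Finally, $r\le\log t/\log k\le\sqrt{\log t/\log\Lambda}$ and $K\le12\Lambda^7\exp\sqrt{\log t\log\Lambda}$. It follows that $3\Lambda K\le9\Lambda^{13r+2}K^3\le\Phi$, and (4.6) implies (4.2). □

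**Corollary 4.1.** If $P$ is reversible, every regular walk program that halves the error satisfies (1.2).

**Proof.** For $t\le T/3$ we have $\alpha^t\ge2/3$, so Theorem 4.1 applies. Moreover $s^2g_s\le\nabla_t$. □

**Remark 1.** The experiments in [6] start from $x^0=v$, and the bounds extend to this initial vector on a slightly modified graph. Add an absorbing page that every old page enters with probability $1-\alpha$, and take $v=\pi$. On the old pages the system becomes $(I-\alpha^2P)x=(1-\alpha)\pi$, and $v-x^*=\frac{\alpha}{1+\alpha}\pi$. A regular program restricts to a regular program for this system. An $\ell_1$ error of at most $1/5$ forces $e^T[R]\pi\le1/2$ for the restriction. So Theorem 4.1 applies with $\alpha^2$ in place of $\alpha$, for every $3\le t\le T/6$.

## 5. Some comparison results

Let $W^*$ be the least work of a regular walk program that halves the error.

### 5.1. Graphs of finite dimension

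**Definition 5.1.** Fix real numbers $d\ge2$ and $c\ge1$. A reversible matrix $P$ is *$d$-dimensional* if $\Delta\le c$, every ball of radius $r\ge1$ has at most $cr^d$ pages, and $p_u(i,j)\le cu^{-d/2}$ for all $i,j$ and $1\le u\le T$.

The standard example is the $d$-dimensional torus of side at least $\sqrt T$. Note that $m\le cn$. For these graphs, implied constants depend only on $c$ and $d$, and $o(1)$ refers to $T\to\infty$.

**Lemma 5.1** (Carne–Varopoulos [19]). For reversible $P$ and $u\ge1$,
$$p_u(i,j)\le2\sqrt{\pi_j/\pi_i}\,\exp\big(-\operatorname{dist}(i,j)^2/(2u)\big).$$

To match Theorem 4.1 we combine three known ideas. These are a smaller inner damping factor [2], a random elimination order [20], and the screening effect of the pages not yet eliminated [21].

**Algorithm 1: The splitting at scale $s$**

Input: $P$, $\alpha$, a scale $s\in[2,T]$, a tolerance $\eta$

Output: $M$

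1. Put $\beta=1-1/s$.
2. Give the pages independent uniform labels in $(0,1)$, and number them by decreasing label.
3. For $k=1,\dots,n$, compute $F_{ij}=\beta P_{ij}+\sum_{l<k}L_{il}U_{lj}/D_{ll}$ for $\min(i,j)=k$, and put $D_{kk}=1-F_{kk}$. Store an off-diagonal $F_{ij}$ in $L$ or $U$ if $F_{ij}\ge\eta$, and drop it otherwise.
4. Put $M_\beta=(D-L)D^{-1}(D-U)$ and $M=(\alpha/\beta)M_\beta$.

**Lemma 5.2.** Let $P$ be $d$-dimensional and $2\le s\le T$. For a suitable $\eta$, Algorithm 1 always gives a factored splitting of $A$ with $\|M^{-1}N\|_1\le1-s/(4T)$. Moreover,
$$\mathbb E|M|\le n\,s^{\max(0,\,d/2-2)}(\log T)^{O(1)}.$$

**Proof.** Put $\eta=2\Delta\,2^{-\lambda/2}$ and $r_0=\lambda\sqrt{2\lceil s\rceil}$. Here the integer $\lambda=O(\log T)$ is so large that
$$2\lambda\lceil T\rceil\sqrt\Delta\exp(-\lambda)<2^{-\lambda/2},\qquad \eta\,c\,(2r_0)^d\le\frac1{4T}. \tag{5.1}$$

Let $F^*_{ij}$ be the value computed when nothing is dropped. It is the total weight, with damping factor $\beta$, of the walks of positive length from $j$ to $i$ whose interior pages precede $\min(i,j)$. By induction $0\le F_{ij}\le F^*_{ij}$. Since $F^*_{kk}\le\beta$, all pivots are positive.

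Fix a page $k$, and let $H$ be the first positive time at which the walk from $k$ is at a page numbered at least $k$. For $i>k$ we have $F^*_{ik}=\mathbb E_k[\beta^H;X_H=i]$, and reversibility gives $F^*_{ki}\le\Delta F^*_{ik}$. Split this expectation at time $h$. Lemma 5.1 and (5.1) then give the following statement for every integer $1\le h\le\lambda\lceil s\rceil$:

$(*)$ If $\mathbb E_k[\beta^H;H>h]\le2^{-\lambda/2}$, then all entries stored at step $k$ join $k$ to pages within distance $\sqrt{2h\lambda}$.

The hypothesis of $(*)$ always holds for $h=\lambda\lceil s\rceil$. So all stored entries have range at most $r_0$. The matrix $N_\beta=M_\beta-(I-\beta P)\ge0$ consists of the dropped entries, and these have range at most $2r_0$. Thus $\|N_\beta\|_1\le1/(4T)$. Also $0\le M_\beta^{-1}\le(I-\beta P)^{-1}$, so $\|M_\beta^{-1}\|_1\le s$. Since $N=(\alpha/\beta)N_\beta+(\alpha/\beta-1)I\ge0$,
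$$\|M^{-1}N\|_1\le s\Big(\frac1{4T}+1-\frac\beta\alpha\Big)=\frac s{4T}+\frac{T-s}{T-1}\le1-\frac s{4T}.$$

It remains to count entries. As $d\ge2$, we have $\sum_{0\le u\le T}p_u(i,i)\le G$ for some $G=O(\log T)$. Among $q\le T$ consecutive times, the expected number of ordered pairs of times at which the walk is at the same page is at most $2qG$. By the Markov and Cauchy–Schwarz inequalities, the walk visits at least $q/(4G)$ distinct pages at these times with probability at least $1/2$, from any start.

Fix a page, condition on its label $\xi$, and let $k$ denote its number. Put $q=\lceil4G(\lambda/\xi+1)\rceil$. If $q>s$, take $h=\lambda\lceil s\rceil$.

If $q\le s$, take $h=\lambda q$. Except with probability $2^{-\lambda}$, the walk then visits at least $\lambda/\xi$ other pages by time $h$. All their labels exceed $\xi$ with probability at most $\exp(-\lambda)$. So $\mathbb P_k(H>h)$ has mean at most $2^{1-\lambda}$ over the other labels, and the hypothesis of $(*)$ fails with probability at most $\eta$.

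In both cases $h\le\min(1/\xi,s)(\log T)^{O(1)}$. Only pages with label below $\xi$ contribute entries at step $k$. The expected number of these entries is therefore at most $2\xi c(2h\lambda)^{d/2}+2\eta cr_0^d$. The second term is below 1, and
$$\int_0^1\xi\,\min(1/\xi,s)^{d/2}\,d\xi=O\big(s^{\max(0,\,d/2-2)}\log T\big).$$
Summing over the pages completes the proof. □

**Theorem 5.1.** If $P$ is $d$-dimensional, then $W^*=nT^{a(d)+o(1)}$, where
$$a(d)=\begin{cases}0,&2\le d\le4,\\ d/2-2,&4<d<6,\\ 1,&d\ge6.\end{cases}$$

**Proof.** For $d\ge6$ the upper bound is given by the power method. For $d<6$, use Lemma 5.2 with $s=T$ and an ordering for which $|M|$ is at most its mean. Three steps halve the error.

A regular program that halves the error cannot return $0$, $b_i$ or $x^0_i$ at any page. So $W^*\ge n$, which settles $d\le4$.

For $d>4$, apply Theorem 4.1 with $t=\lfloor T/3\rfloor$. Here $\Lambda=O(\log T)$, $\Phi=T^{o(1)}$ and $g_s=O(s^{1-d/2})$. Hence, for some $s\in[1,T]$,
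$$W\ge n\,T^{1-o(1)}s^{d/2-3},\qquad S\ge n\,T^{-o(1)}s^{d/2-2}. \tag{5.2}$$
The first bound is smallest at $s=T$ if $d<6$, and at $s=1$ if $d\ge6$. □

**Remark 2.** On a torus of side $\sqrt T$, the least work is $n^{6/5+o(1)}$ for $d=5$ and $n^{4/3+o(1)}$ for $d=6$. Regular methods are thus polynomially slower there than the solver of [12], however much preprocessing they use.

### 5.2. Expanders

The upper bound below uses a set of hubs, as in the transitive closure algorithm of [22].

**Theorem 5.2.** Fix $\mu\in(0,1)$ and $c>0$. Let $P$ be the transition matrix of a simple regular undirected graph. Suppose that all its eigenvalues but one have modulus at most $\mu$, and that $3\le T\le n^c$. Then, as $n\to\infty$,
$$W^*=\min\{mT,(mn)^{2/3}\}\;n^{o(1)}.$$

**Proof.** Let $\delta=m/n$ be the degree. The columns of $P$ have squared Euclidean norm $1/\delta$, so $p_u(i,j)\le1/n+\mu^{u-2}/\delta$ for $u\ge2$. Also $p_1(i,j)\le1/\delta$. Hence $\nabla_t=O(1/\delta+t^3/n)$.

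Take $t=\lfloor\min\{T/3,(n/\delta)^{1/3}\}\rfloor$. If $t\ge3$, Corollary 4.1 gives $W^*\ge mt\,n^{-o(1)}$. If $t<3$, Lemma 3.1 with $u=1$ gives $W^*\ge m/4$. This proves the lower bound, since $m(n/\delta)^{1/3}=(mn)^{2/3}$.

The power method gives $W^*=O(mT)$. For the other upper bound, call any $\xi n=\lceil(mn)^{1/3}\rceil$ pages *hubs*. Let $h\ge2$, and let $C$ be the indicator of the walks that have no $h$ consecutive positions outside the hubs. Then $R=\mathbf 1+CZ-C$ takes only the values 0 and 1. It vanishes unless the first $h$ positions avoid the hubs.

If $f$ vanishes on the hubs, then
$$|f^TPf|\le\mu\|f\|_2^2+(1-\mu)\frac{(e^Tf)^2}{n}\le\big(1-(1-\mu)\xi\big)\|f\|_2^2.$$
It follows that $\|[R]\|_1\le T\sqrt n\,(1-(1-\mu)\xi)^{h-1}$. This is at most $1/2$ for some $h=O(\xi^{-1}\log n)$.

Let $C_0$ be the indicator of the hub-free walks of length at most $h-2$. Let $C_1$ be the restriction of $C$ to walks between hubs. Cutting a walk at its first and last hub gives
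$$C=C_0+(\mathbf 1+C_0Z)\,C_1\,(\mathbf 1+ZC_0).$$
Applying $[C_0]$ takes fewer than $h$ inner power steps, and applying $[C_1]$ takes $(\xi n)^2$ instructions. So $x=x^0+[C](b-Ax^0)$ is a regular walk program with work $O(hm+\xi^2n^2)=O((mn)^{2/3}\log n)$. □

## 6. Preconditioning for the conjugate gradient method

Let $P$ be symmetric. An incomplete Cholesky factorization is a factored splitting with $U=L^T$ and $\operatorname{diag}(N)=0$. Let $\kappa$ be the ratio of the extreme eigenvalues of $M^{-1}A$. The usual estimate for the work of preconditioned conjugate gradients is of order $|M|\sqrt\kappa$, against $m\sqrt T$ without preconditioning. For this estimate the critical dimension is five.

**Theorem 6.1.** Let $P$ be symmetric and $d$-dimensional. If $d\ge5$, every incomplete Cholesky factorization, in any ordering, satisfies
$$|M|\sqrt\kappa\ge nT^{1/2-o(1)}.$$
If $2\le d<5$, some incomplete Cholesky factorization has $|M|\sqrt\kappa\le nT^{a(d)+o(1)}$, where $a(d)<1/2$.

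**Proof.** The matrix $M^{-1}N$ is nonnegative, so its spectral radius $\rho$ is an eigenvalue. The least eigenvalue of $M^{-1}A$ is therefore $1-\rho$. The greatest is at least $A_{11}/M_{11}=1$. Hence $\rho\le1-1/\kappa$.

The matrix $M^{-1}N$ is self-adjoint for the inner product defined by $A$, and $Ae=(1-\alpha)e$. With $\pi=e/n$ and $q=\lceil\kappa\rceil$, we obtain
$$e^T(M^{-1}N)^q\pi=\frac{\langle e,(M^{-1}N)^qe\rangle_A}{\langle e,e\rangle_A}\le\rho^q\le\frac12.$$
Thus Theorem 4.1, and with it (5.2), applies to $q$ steps of the splitting. This program has $W=O(\kappa|M|)$ and $S=O(|M|)$. Multiplying the two bounds gives $\kappa|M|^2\ge n^2T^{1-o(1)}s^{d-5}$, which proves the first claim.

For the second, take $s=T$ in Lemma 5.2. The result is an incomplete Cholesky factorization with $\rho\le3/4$, so $\kappa\le7$. □

## 7. The choices of the parameters

For $2\le d\le4$, a single splitting of nearly linear size attains the best exponent. For $d\ge6$, no choice of factored splittings and of $q,q',\psi$ in (2.2) improves on the power method by a power of $T$. In between, the best choice depends on the fill that can be stored.

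**Theorem 7.1.** Let $P$ be $d$-dimensional with $4<d<6$, and fix $0\le\theta\le d/2-2$. Among regular walk programs with fill at most $nT^{\theta+o(1)}$, the least work needed to halve the error is
$$n\,T^{\,1-\theta\frac{6-d}{d-4}+o(1)}.$$
It is attained by Algorithm 1 with the inner damping factor $\beta=1-1/s$, where $s=\max\{2,T^{2\theta/(d-4)}\}$.

**Proof.** The second bound in (5.2) forces the scale appearing there to be at most $T^{2\theta/(d-4)+o(1)}$. The first bound then gives the lower estimate. Conversely, for the stated $s$, Lemma 5.2 gives a splitting of size at most $nT^{\theta+o(1)}$, and $\lceil3T/s\rceil$ steps of it halve the error. □

In dimension five, the best speed-up over the power method therefore equals the fill per page, up to a factor $T^{o(1)}$, until both reach $\sqrt T$. In Theorems 5.1 and 7.1 the optimum is attained by repeating one splitting step. Once that splitting is chosen, the parameters $q,q',\psi$ can save at most a factor $T^{o(1)}$.

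## 8. Conclusion

We have proved a lower bound on the work of regular multi-step splitting iterations that holds on every undirected graph and allows arbitrary preprocessing. Together with explicit methods, it determines the best exponent within this class on finite-dimensional graphs and on regular expanders.

Two questions remain open. The factor $\Phi$ is far too large for the bound to be informative at $\alpha=0.85$ or $0.99$, and we do not know whether it can be replaced by a constant. Also, Lemma 4.1 depends on reversibility, so a corresponding bound for each directed graph would need a different quantity. On a directed cycle, for example, Gaussian elimination already takes linear time.

## References

[1] L. Page, S. Brin, R. Motwani, T. Winograd, The PageRank citation ranking: bringing order to the web, Technical Report, Stanford University, 1998.

[2] D.F. Gleich, A.P. Gray, C. Greif, T. Lau, An inner-outer iteration for computing PageRank, SIAM J. Sci. Comput. 32 (2010) 349–371.

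[3] C.Q. Gu, F. Xie, K. Zhang, A two-step matrix splitting iteration for computing PageRank, J. Comput. Appl. Math. 278 (2015) 19–28.

[4] C. Wen, T.Z. Huang, Z.L. Shen, A note on the two-step matrix splitting iteration for computing PageRank, J. Comput. Appl. Math. 315 (2017) 87–97.

[5] Z.L. Tian, Y. Liu, Y. Zhang, Z.Y. Liu, M.Y. Tian, The general inner-outer iteration method based on regular splittings for the PageRank problem, Appl. Math. Comput. 356 (2019) 479–501.

[6] Z.L. Tian, X.J. Li, Z.Y. Liu, A general multi-step matrix splitting iteration method for computing PageRank, Filomat 35 (2021).

[7] A.J. Hoffman, M.S. Martin, D.J. Rose, Complexity bounds for regular finite difference and finite element grids, SIAM J. Numer. Anal. 10 (1973) 364–369.

[8] M. Jerrum, M. Snir, Some exact complexity results for straight-line computations over semirings, J. ACM 29 (1982) 874–897.

[9] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

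[10] D. Eppstein, Lower bounds for non-adaptive shortest path relaxation, arXiv:2305.09230.

[11] M. Aizenman, C.M. Newman, Tree graph inequalities and critical behavior in percolation models, J. Stat. Phys. 36 (1984) 107–143.

[12] D.A. Spielman, S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, SIAM J. Matrix Anal. Appl. 35 (2014) 835–885.

[13] M.B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, arXiv:1611.00755.

[14] R.S. Varga, Matrix Iterative Analysis, Springer, Berlin, 2000.

[15] J.A. Meijerink, H.A. van der Vorst, An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix, Math. Comp. 31 (1977) 148–162.

[16] V. Chandrasekaran, J.K. Johnson, A.S. Willsky, Estimation in Gaussian graphical models using tractable subgraphs: a walk-sum analysis, IEEE Trans. Signal Process. 56 (2008) 1916–1930.

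[17] S.M. Samuels, J.M. Steele, Optimal sequential selection of a monotone sequence from a random sample, Ann. Probab. 9 (1981) 937–947.

[18] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin, Disorder, entropy and harmonic functions, Ann. Probab. 43 (2015) 2332–2373.

[19] T.K. Carne, A transmutation formula for Markov chains, Bull. Sci. Math. 109 (1985) 399–405.

[20] R. Kyng, S. Sachdeva, Approximate Gaussian elimination for Laplacians: fast, sparse, and simple, in: Proc. 57th IEEE FOCS, 2016, 573–582.

[21] F. Schäfer, T.J. Sullivan, H. Owhadi, Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity, arXiv:1706.02205.

[22] J.D. Ullman, M. Yannakakis, High-probability parallel transitive-closure algorithms, SIAM J. Comput. 20 (1991) 100–125.
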